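# Optimal Missing Record Prediction with Equivariant Entity-Relationship Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant Entity-Relationship Networks (EERNs) are built from the most expressive linear layers that respect the symmetries of a relational database. We show that they are also optimal predictors. We consider any schema, any polynomial entity and table sizes, and any model in which the value of a record depends on latent features of its instances. One closure rule identifies the latent features that can be learned, and with them a limiting prediction error. EERNs attain this error at linear cost, using weights that do not depend on the model. No polynomial predictor improves on it, even with degree polynomial in the size of the data. When all relations are unary or binary, no predictor of any kind improves on it. The bounds coincide outside a null set of table-size exponents.

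## 1 Introduction

A relational database is a collection of sparse tensors, coupled through the entities that they share. A basic task is to predict the value of a missing record. Coupled matrix tensor factorization (CMTF) does this by fitting a latent vector to every instance [1]. Graham, Wang and Ravanbakhsh [2] instead characterized the linear maps that commute with permutations of instances, and stacked them into an EERN. In their experiments, the network outperformed CMTF on data drawn from the CMTF model. It also benefited from side tables and transferred to databases with new instances. Their theorem concerns a single linear layer, so it leaves open how well a sparse database can be completed, and whether this architecture reaches the limit.

We answer both questions for all latent feature models, with no assumption on rank or smoothness. The answer is a *square-root rule*. Suppose that something is already known about some columns of a table, and discount its number of records by how incomplete that knowledge is. The table reveals features of the remaining columns once the discounted number exceeds the square root of the number of ways to fill those columns. Applying this rule repeatedly across the schema yields everything that a low-degree algorithm can learn.

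Each application of the rule can be carried out by pooling, broadcasting and pointwise products, which gives the upper bound. For the lower bound, we show that the rule can eliminate the records of any small set one at a time. If the elimination failed, the keys of these records would overlap more than random keys do.

## 2 Related Literature

EERNs extend equivariant layers for sets, exchangeable tensors and graphs [3, 4, 5]. Work on color refinement and neural networks for relational structures describes which inputs they distinguish and which queries they express [6, 7]. Our question is statistical: how much can be predicted from a given number of records?

For a single low-rank tensor of order $k$ and side $n$, efficient completion is possible from about $n^{k/2}$ entries [8, 9], and there is sum-of-squares evidence that this is optimal [8]. Nonparametric latent variable models have been treated for matrices [10] and for tensors of order three [11], under Lipschitz and spectral assumptions. Side information can reduce the number of entries required [12], and error rates are known for coupled low-rank matrices [13]. These results give sufficient or worst-case conditions for completion. To our knowledge, no earlier result gives the optimal error of each individual model on an arbitrary schema.

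We measure computational hardness against low-degree polynomials [14, 15]; see [16] for recent sharp thresholds in particular hypergraph and tensor models. Montanari and Wein [17] prove an optimality theorem of the same kind as ours, for approximate message passing in rank-one matrix estimation.

Three ideas that we use have appeared elsewhere. Power iteration on an unbalanced unfolding, with fresh samples at each step, is due to Feldman, Perkins and Vempala [18]. Lower bounds based on the sparsity of small sub-instances are standard for random constraint satisfaction [19]. Learning in stages, where known features unlock others, appears in the study of leap complexity [20]. Our contributions are the closure rule, including its treatment of features that are only weakly known, and the proof that it is exact.

## 3 Latent Feature Models of Relational Data

A schema has a finite set of entities $d$ and a finite set $\mathfrak R$ of relations. A relation $R$ is a list of at most $k$ *positions*, each referring to an entity. Entities may repeat, so self-relations are allowed. A *cell* $x$ of $R$ selects an instance $x_s$ for each position $s$.

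Entity $d$ has $N_d=\lceil n^{\alpha_d}\rceil$ instances, and relation $R$ has $m_R=\Theta(n^{\mu_R})$ records on average. The exponents $\alpha_d,\mu_R>0$ are fixed, and $n\to\infty$. A subscript $s$ refers to the entity at position $s$. We write $\alpha(U)=\sum_{s\in U}\alpha_s$ and $t^+=\max(t,0)$.

A *latent feature model* consists of laws $\pi_d$ on standard Borel spaces and Markov kernels $P_R$, none depending on $n$. It generates a database in three steps.

1. Each instance $v$ of entity $d$ receives an independent, unobserved latent $z_v\sim\pi_d$.
2. Each relation $R$ independently receives $\mathrm{Poisson}(m_R)$ records, whose *keys* are independent uniform cells. Records whose key repeats an instance are discarded.
3. Given the latents and keys, a record with key $x$ receives an independent *value* $Y\in[-1,1]$ from $P_R(\cdot\mid z_x)$, where $z_x=(z_{x_s})_{s\in R}$.

We write $W_{R,j}(z)=\mathbb E[Y^j\mid z]$ for $j\ge1$. The model includes coupled CP and Tucker factorizations with bounded factors and noise, and their nonlinear variants. It also includes sparse block models and graphons, by letting the value $0$ stand for an absent link. Our networks ignore records of value $0$.

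The *query* is a new record of a target relation $R_*\in\mathfrak R$. Its key is uniform among cells with distinct instances, and its value $Y_*$ is hidden. A *predictor* $\hat Y$ is a function of the database, the query key and independent randomness. Its *risk* is $\mathbb E(Y_*-\hat Y)^2$.

A predictor has *degree at most $D$* if it is a polynomial in the values, with each monomial involving at most $D$ records. Its coefficients may depend arbitrarily on the model, on all the keys and on the randomness.

## 4 Learnable Features of Relational Data

A *feature* of an entity is a bounded measurable function of its latent. We assign costs to features. Informally, a feature of cost $0$ can be estimated accurately at almost every instance. A feature of cost $\theta>0$ can be estimated with variance about $n^\theta$, as if we had seen it on an $n^{-\theta}$ fraction of the instances.

> **Definition 1 (Square-root rule).** The statements "$f$ has cost $\theta$" are generated by finitely many applications of the following rules.
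>
> **Products.** The constant $1$ has cost $0$. If two features of one entity have costs $\theta$ and $\theta'$, their product has cost $\theta+\theta'$.
>
> **Slices.** Choose a relation $R$, an integer $j\ge1$ and a non-empty set $U$ of positions of $R$. For each $s\in R\setminus U$, choose a feature $f_s$ of cost $\theta_s<\alpha_s/2$. Put
> $$\lambda=\mu_R-\sum_{s\in R\setminus U}\theta_s,\qquad a(z_U)=\mathbb E\Big[W_{R,j}(z)\prod_{s\in R\setminus U}f_s(z_s)\;\Big|\;z_U\Big].\tag{1}$$
> A *slice* of $a$ at $s\in U$ is a feature $\mathbb E[a(z_U)\,g(z_{U\setminus s})\mid z_s]$, where $g$ is any bounded measurable function. If
> $$\lambda>\alpha(U)/2,\tag{2}$$
> then for each $s\in U$, every slice at $s$ has cost $(\alpha_s-\lambda)^+$.

Here $n^\lambda$ is the discounted number of records, and $n^{\alpha(U)}$ is the number of ways to fill the positions in $U$. Under (2), at most one position of $U$ has $\alpha_s\ge\lambda$. Slices also contain everything needed to rebuild $a$.

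> **Claim 1.** The function $a$ is an $L^2$ limit of finite sums of products $\prod_{s\in U}h_s(z_s)$, where each $h_s$ is a slice of $a$ at $s$.

*Proof.* The slices at $s$ form a linear space. Let $\Pi_s$ be the orthogonal projection onto its closure. If $h$ is orthogonal to this space, then $\mathbb E[a(z_U)h(z_s)g(z_{U\setminus s})]=0$ for every bounded $g$. Hence $\Pi_s$, acting on coordinate $s$, fixes $a$. It follows that $\bigotimes_s\Pi_s$ fixes $a$. ∎

Let $\mathcal A_d$ be the $\sigma$-algebra generated by the features of entity $d$ that have cost $0$. Define

$$\rho(\mu)=\mathbb E\Big(Y_*-\mathbb E\Big[Y_*\;\Big|\;\bigotimes_{s\in R_*}\mathcal A_s\Big]\Big)^2.\tag{3}$$

This is the risk of an oracle that knows the model and all cost-$0$ features of the queried instances. Increasing any $\mu_R$ preserves every derivation and can only lower its cost, so $\rho$ is non-increasing.

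**Example 1.** Take the entities STUDENT, COURSE and PROFESSOR of [2], with $n^4$, $n$ and $n$ instances. Each latent is a uniform sign. Each value is a sign whose mean is half the product of the two latents in its key. There are three relations.

| Relation | Entities | Records |
|---|---|---|
| TAKES | student, course | $n^{15/4}$ |
| REFERENCE | student, professor | $n^{3/2}$ |
| TEACHES (target) | professor, course | $n^{1/10}$ |

Apply the rule to TAKES, with both positions in $U$. Since $15/4>5/2$, the sign of a course has cost $0$ and the sign of a student has cost $1/4$. Next apply it to REFERENCE, with only the professor in $U$. Now $\lambda=3/2-1/4>1$, so the sign of a professor has cost $0$. Thus $\rho=3/4$, which is the noise level. If either side table is removed, then $\rho=1$, the risk of predicting zero. Students carry the information from courses to professors, although almost no student appears in any record.

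## 5 Optimal Equivariant Prediction for Relational Data

The linear layers of [2] can sum a tensor over any set of positions, broadcast the result to any relation containing the remaining entities, and combine channels. We use only these operations and constant biases. The nonlinearity is the pointwise product of channels, which can be implemented with the activation $t\mapsto t^2$. As in [2], features of instances are stored in singleton relations.

Our networks take two kinds of random input. Each record is assigned uniformly to one of a bounded number of *folds*, and the input channels hold the sums of $Y^j$ over the records of each fold in each cell. There is also a bounded number of *landmarks*, which are independent uniform instances marked by one-hot channels. The law of these inputs is invariant under permutations of instances.

We write $\mu\pm\varepsilon$ for the vector $(\mu_R\pm\varepsilon)_{R\in\mathfrak R}$.

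> **Theorem 5.1.** Fix a schema, exponents $\alpha$ and $\mu$, and $\varepsilon>0$.
>
> **(a)** There is a sequence of EERNs $\mathcal N_1,\mathcal N_2,\dots$ such that, for every latent feature model,
> $$\limsup_{T\to\infty}\ \limsup_{n\to\infty}\ \operatorname{risk}(\mathcal N_T)\le\rho(\mu-\varepsilon).$$
> The weights do not depend on the model, and they depend on $n$ only through normalization by $N_d$ and $m_R$. The depth, width and degree of $\mathcal N_T$ do not depend on $n$. It uses $O_T(1)$ arithmetic operations per record, instance and query.
>
> **(b)** For every latent feature model, every predictor of degree at most $n^{\varepsilon/(2k)}$ has risk at least $\rho(\mu+\varepsilon)-o(1)$.
>
> **(c)** If $k\le2$, the bound in (b) holds for every predictor.

The proof is in Appendix A. The monotone function $t\mapsto\rho(\mu+t)$ has at most countably many jumps. Therefore, for almost every $\mu$, both bounds tend to $\rho(\mu)$ as $\varepsilon\to0$. For these exponents, $\rho(\mu)$ is the optimal low-degree risk. For $k\le2$ it is the limiting Bayes risk.

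Part (b) covers every network with fixed polynomial activations and depth up to a small multiple of $\log n$. Such a network may have any width, need not be equivariant, and may be wired according to the keys. Part (b) is not a lower bound for all polynomial-time algorithms. As usual for low-degree bounds, noiseless parity models can be solved below the threshold by Gaussian elimination.

## 6 Consequences

In this section, the *parity model* has uniform sign latents, and sign values with mean $\frac12\prod_s z_s$.

### 6.1 Completing a Single Relation

Suppose that $\mu_{R_*}$ exceeds both $\alpha(R_*)/2$ and $\max_{s\in R_*}\alpha_s$. Taking $U=R_*$ in Claim 1 shows that $W_{R_*,1}$ is measurable with respect to $\bigotimes_s\mathcal A_s$. EERNs then reach the noise level in every model. For arity $k\ge2$ and $n$ instances per entity, $n^{k/2+\varepsilon}$ records suffice for an arbitrary measurable kernel. For the parity model with $\mu_{R_*}<k/2$, the rule produces only constants, so this exponent is optimal among low-degree predictors.

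### 6.2 The Value of Side Information

Take the parity model with arity $k\ge3$ and $n$ instances per entity. Give every entity a singleton relation with $n^\tau$ noisy labels, where $0<\tau<1$. The threshold for prediction becomes

$$\mu_{R_*}=1+(k-2)\min\{1/2,\;1-\tau\}.$$

If $\tau\le1/2$, the labels fail (2), and the threshold remains $k/2$. Otherwise each sign has cost $\gamma=1-\tau$, and (2) reads $\mu_{R_*}>|U|/2+(k-|U|)\gamma$. Above the threshold, the sets with $|U|=2$ give every sign cost $0$. Below it, only $|U|=1$ is possible, and this returns a sign at cost greater than $\gamma$. So these labels lower the exponent exactly when there are polynomially more than $\sqrt n$ of them.

### 6.3 Mini-Batches

The authors of [2] ask how to sample a database while limiting the damage done by sparsification. Suppose that we keep $n^{\alpha'_d}$ random instances of each entity, together with the records among them. This gives a database from the same model, with exponents $\alpha'$ and $\mu'_R=\mu_R-\alpha(R)+\alpha'(R)$. When these are positive, Theorem 5.1 gives the risk attainable from the batch.

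For example, take one relation between $k\ge2$ entities, with density $p=n^{-\beta}$, where $\beta=\alpha(R)-\mu_R>0$. If the entities are large enough, choose $\alpha'_d=2\beta/k+\varepsilon$. Then $\mu'_R=\beta+k\varepsilon$, and Section 6.1 applies. A batch of about $1/p$ records therefore suffices in every model, however large the database is. Conversely, if $\mu'_R<\beta$, then $\alpha'(R)=\mu'_R+\beta>2\mu'_R$, and low-degree predictors learn nothing from the batch in the parity model.

## Conclusion and Future Work

The square-root rule determines the optimal low-degree error for missing record prediction in every latent feature model, and EERNs attain it at linear cost. Three questions remain. At a jump of $\rho$, factors smaller than any power of $n$ matter, and we give only the two one-sided bounds. Tables with a constant number of records per instance can lie at such a jump. Our model has no latents attached to tuples of instances. Finally, we construct the optimal weights, but we do not show that gradient descent finds them.

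## Broader Impact

This work is theoretical. Example 1 shows that joining tables can reveal a relation that is unpredictable from any one of them. This is useful for prediction, and it should also be considered when sparse tables are released separately.

## References

[1] Y. K. Yılmaz, A. T. Cemgil, U. Şimşekli. Generalised coupled tensor factorisation. NeurIPS, 2011.

[2] D. Graham, J. Wang, S. Ravanbakhsh. Equivariant entity relationship networks. arXiv:1903.09033.

[3] M. Zaheer et al. Deep sets. NeurIPS, 2017.

[4] J. Hartford, D. Graham, K. Leyton-Brown, S. Ravanbakhsh. Deep models of interactions across sets. ICML, 2018.

[5] H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. ICLR, 2019.

[6] B. Scheidt, N. Schweikardt. Color refinement for relational structures. arXiv:2407.16022.

[7] M. Schönherr, B. ten Cate, M. Funk, B. Kimelfeld, C. Lutz, A. Soeteman. Expressive power of deep homomorphism networks over relational databases. arXiv:2605.22852.

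[8] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.

[9] A. Montanari, N. Sun. Spectral algorithms for tensor completion. Comm. Pure Appl. Math., 2018.

[10] C. Borgs, J. Chayes, C. E. Lee, D. Shah. Thy friend is my friend: iterative collaborative filtering for sparse matrix estimation. NeurIPS, 2017.

[11] D. Shah, C. L. Yu. Robust max entrywise error bounds for tensor estimation from sparse observations via similarity based collaborative filtering. arXiv:1908.01241.

[12] C. L. Yu, X. Xi. Tensor completion with nearly linear samples given weak side information. Proc. ACM Meas. Anal. Comput. Syst., 2022.

[13] M. Z. Alaya, O. Klopp. Collective matrix completion. JMLR, 2019.

[14] S. B. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. FOCS, 2017.

[15] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist., 2022.

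[16] D. Fu, Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

[17] A. Montanari, A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

[18] V. Feldman, W. Perkins, S. Vempala. Subsampled power iteration: a unified algorithm for block models and planted CSP's. NeurIPS, 2015.

[19] P. K. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.

[20] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.

## A Proofs

Throughout, $F=W_{R_*,1}$ and $\sigma^2=\mathbb E(Y_*-F)^2$, where $F$ is evaluated at the latents of the query. Given the latents and the query key, $Y_*$ is independent of the data. Hence

$$\operatorname{risk}(\hat Y)=\sigma^2+\mathbb E(F-\hat Y)^2,\qquad \rho=\sigma^2+\|F-\bar F\|^2,\tag{4}$$

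where $\bar F=\mathbb E[F\mid\bigotimes_s\mathcal A_s]$. Norms and inner products are those of $L^2$ under the law of the latents.

### A.1 Lemma 1 and Proof

In this subsection, means and covariances are conditional on all latents and landmarks. By Poisson splitting, different folds are then independent.

Let $u$ be a random tensor indexed by the cells of a list of positions, with mean $\bar u$. We say that $u$ has *noise* $\theta\in[-\infty,\infty)$ if, uniformly in the cells and in the conditioning,

$$|\bar u(x)|\le1,\qquad |\operatorname{Cov}(u(x),u(x'))|\le o(1)+O(n^\theta)\,\mathbf 1[x=x'].$$

We say that $u$ has *limit* $f$ if $\bar u(x)-f(z_x)\to0$ in probability for a uniform cell $x$. Here $|f|\le1$, and $f$ may depend measurably on the latents of the landmarks. If $u$ has negative noise, we call it *consistent*. In that case $u(x)-f(z_x)\to0$ in mean square.

With $B$ folds, each fold provides the *data tensors*

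$$X_{R,j}(x)=\frac{B\prod_{s\in R}N_s}{m_R}\sum_{r}Y_r^j,$$

where $r$ ranges over the records of $R$ in this fold with key $x$. The entries are independent, with variance $O(n^{\alpha(R)-\mu_R})$. Their means are $W_{R,j}(z_x)$, except on the vanishing fraction of cells that repeat an instance. So $X_{R,j}$ has noise $\alpha(R)-\mu_R$ and limit $W_{R,j}$.

**Lemma 1.** *Assume that tensors being combined are computed from disjoint sets of folds.*

1. *If $u$ and $u'$ have the same index set, noises $\theta,\theta'$ and limits $f,f'$, then $uu'$ has noise $\max(\theta,\theta',\theta+\theta')$ and limit $ff'$.*
2. *Let $A$, on positions $I\sqcup J$, have noise $\eta$ and limit $a$. Let $u$, on $J$, have noise $\theta<\alpha(J)$ and limit $f$. Then the contraction $w(x)=\operatorname{avg}_yA(x,y)u(y)$ has noise $\eta-\alpha(J)+\theta^+$ and limit $\mathbb E[af\mid z_I]$.*
3. *Fixing one position of $A$ at a new landmark preserves the noise. The limit is $a$ with the latent of the landmark substituted at that position.*

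*Proof.* Part 3 follows from the definitions. Part 1 follows because second moments of independent tensors multiply. For part 2, independence gives

$$\begin{aligned}\operatorname{Cov}(w(x),w(x'))=\operatorname{avg}_{y,y'}\Big[&\operatorname{Cov}\big(A(x,y),A(x',y')\big)\,\mathbb E[u(y)u(y')]\\&+\bar A(x,y)\bar A(x',y')\operatorname{Cov}(u(y),u(y'))\Big].\end{aligned}$$

The fraction of pairs with $y=y'$ is at most $n^{-\alpha(J)}$. Since $\theta<\alpha(J)$, the second term averages to $o(1)$, and $|\mathbb E[u(y)u(y')]|$ averages to $O(1)$. The first term therefore contributes $o(1)$, plus $O(n^{\eta+\theta^+-\alpha(J)})$ when $x=x'$.

The mean of $w$ is $\operatorname{avg}_y\bar A(x,y)\bar u(y)$, which is bounded by $1$. By boundedness, we may replace it with $\operatorname{avg}_ya(z_x,z_y)f(z_y)$ at an error that vanishes in probability. Now condition only on $x$, the landmarks and their latents. For all but a vanishing fraction of pairs $y,y'$, the instances in $y$ and $y'$ are distinct and have not been conditioned on. Chebyshev's inequality then gives the stated limit. ∎

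### A.2 Lemma 2 and Proof

We define *programs*, each of which computes a vector indexed by the instances of one entity. A *copy* of a computation uses the same landmarks and new folds, so it has the same limit.

The constant $1$ is a program, and so is the product of two programs. For the remaining two constructions, choose $R$, $j$ and $U$, and for each $s\in R\setminus U$ choose a program with noise $\theta_s\in[0,\alpha_s)$. Contract $X_{R,j}$ with these programs one at a time. By Lemma 1, the result $A$ has noise

$$\alpha(U)-\kappa,\qquad\text{where }\ \kappa=\mu_R-\sum_{s\in R\setminus U}\theta_s.\tag{5}$$

Its limit is the function $a$ of (1), with the limits of the chosen programs as the $f_s$.

**Pooling.** If $U=\{s\}$, then $A$ is a program, with noise $\alpha_s-\kappa$.

**Power iteration.** Let $s\in U$ and $J=U\setminus\{s\}\ne\emptyset$. Suppose that $\kappa>\alpha_s$ and $2\kappa>\alpha(U)$. Fix position $s$ of $A$ at a new landmark with latent $\omega$. The resulting tensor on $J$ has noise $\alpha(U)-\kappa<\alpha(J)$. Contracting it with a copy of $A$ gives a vector on $s$ with noise

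$$\max\{\alpha_s-\kappa,\ \alpha_s+\alpha(U)-2\kappa\}<\alpha_s.$$

Given any vector on $s$ with noise $\theta<\alpha_s$, contraction with a copy of $A$ gives a tensor on $J$ with noise $\alpha(J)-\kappa+\theta^+<\alpha(J)$. A second contraction returns a vector on $s$ with noise

$$\max\{\alpha_s-\kappa,\ \theta^+-(2\kappa-\alpha(U))\}.$$

After a bounded number of such round trips, the noise is negative, and we take the result as a program. Let $M$ be the integral operator with kernel $a$, mapping functions of $z_J$ to functions of $z_s$. The limit of the program is the kernel $(MM^*)^L(\cdot,\omega)$, for some $L\ge1$ that depends only on the exponents.

There are countably many programs, and their definition involves only the schema, $\alpha$ and $\mu$. Each is an EERN of bounded size. Indeed, each step multiplies a data tensor by broadcast tensors, and pools the product onto $s$ or $J$. This product vanishes outside the keys of the records, so the cost is linear. Power iteration is the step that uses pooling onto several entities at once.

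Let $S_d(\theta)$ be the smallest closed subspace of $L^2(\pi_d)$ that almost surely contains the limit of every program on entity $d$ with noise strictly below $\theta$. It is the closed span of the supports of the laws of these limits.

**Lemma 2.** *Every feature of entity $d$ that has cost $\theta$ for the exponents $\mu-\varepsilon$ belongs to $S_d(\theta)$.*

*Proof.* We use induction on the derivation, together with one observation. Consider a multilinear map that is $L^2$-continuous in each argument when the others are bounded functions. Suppose that it almost surely sends limits of programs with independent landmarks into a closed subspace. Then it sends bounded elements of the corresponding spaces $S$ into that subspace. This follows by Fubini's theorem, linearity and continuity, extending one argument at a time.

The constant $1$ has noise $-\infty$. If two programs have noises below $\theta\ge0$ and $\theta'\ge0$, their product has noise below $\theta+\theta'$. With the observation, this handles products.

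Next consider a slice at $s$, with $\lambda$ computed from $\mu-\varepsilon$. For fixed $g$, the slice is multilinear in the features $f_t$, $t\in R\setminus U$. By induction and the observation, we may assume that these are limits of programs with noises $\theta_t$ and independent landmarks. Then (5) holds with $\kappa=\lambda+\varepsilon>\alpha(U)/2$. There are three cases.

First, suppose $U=\{s\}$. The slices are multiples of $a$, and pooling gives noise $\alpha_s-\kappa<(\alpha_s-\lambda)^+$.

Next, suppose $|U|\ge2$ and $\kappa>\alpha_s$. Power iteration shows that, for almost every value of the other landmark latents, $(MM^*)^L(\cdot,\omega)\in S_s(0)$ for almost every $\omega$. If $h\perp S_s(0)$, then $(MM^*)^Lh=0$. Since $MM^*$ is positive semidefinite, $M^*h=0$. Thus $h$ is orthogonal to every slice $Mg$, and all slices at $s$ lie in $S_s(0)$.

Finally, suppose $|U|\ge2$ and $\kappa\le\alpha_s$. Each other $t\in U$ satisfies $\alpha_t\le\alpha(U)-\alpha_s<\kappa$, so its slices lie in $S_t(0)$ by the previous case. By Claim 1, every slice at $s$ is in the closed span of the features

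$$\mathbb E\Big[a(z_U)\prod_{t\in U\setminus s}h_t(z_t)\;\Big|\;z_s\Big],$$

with bounded $h_t\in S_t(0)$. By the observation, we may take each $h_t$ to be the limit of a consistent program with new landmarks. Pooling then computes this feature with noise $\alpha_s-\kappa<(\alpha_s-\lambda)^+$. ∎

### A.3 Proof of Theorem 5.1(a)

Here $\mathcal A_d$ and $\bar F$ refer to the exponents $\mu-\varepsilon$. The cost-$0$ features contain $1$ and are closed under products. By the functional monotone class theorem, their span is dense in $L^2(\mathcal A_d)$. Lemma 2 therefore gives $\bar F\in\bigotimes_{s\in R_*}S_s(0)$.

List all tuples of consistent programs, one program for each position of $R_*$. Let every tuple appear infinitely often, always with new landmarks. Let $\phi_t(z)=\prod_sf_{t,s}(z_s)$ be the product of the limits in the $t$-th tuple, so that $|\phi_t|\le1$. Independent samples from a law on a separable metric space are almost surely dense in its support. Hence the closed span $\mathcal H$ of the $\phi_t$ almost surely contains $\bigotimes_sS_s(0)$, and in particular $\bar F$.

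Define

$$K_Th=\sum_{t\le T}2^{-t}\langle\phi_t,h\rangle\,\phi_t,\qquad F_T=F-(I-K_T)^TF,$$

where the superscript denotes the $T$-th power. We have $0\le K_T\le I$, and

$$\|(I-K_T)^T-(I-K_\infty)^T\|\le T2^{-T}.$$

By the spectral theorem, $(I-K_\infty)^TF$ converges to the projection of $F$ onto $\ker K_\infty=\mathcal H^\perp$. This projection has norm at most $\|F-\bar F\|$. Dominated convergence over the landmark latents gives

$$\limsup_{T\to\infty}\mathbb E\|F-F_T\|^2\le\|F-\bar F\|^2.\tag{6}$$

It remains to compute $F_T$. Its value at the query is a fixed polynomial in three kinds of quantity:

$$f_{t,s}(z_s),\qquad\langle f_{t,s},f_{t',s}\rangle,\qquad\langle\phi_t,F\rangle.$$

Each has a consistent estimate. For the first, broadcast the program to the query cell. For the second, contract two programs. For the third, contract $X_{R_*,1}$ with the programs of the $t$-th tuple, which gives noise $-\mu_{R_*}<0$.

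Let $\mathcal N_T$ evaluate the polynomial, using a separate copy for each factor of each monomial. These factors are conditionally independent, with bounded means and vanishing variances. So the output minus $F_T$ tends to zero in mean square as $n\to\infty$. Equations (4) and (6) give the bound on the risk. The construction uses no information about the model. Its size, degree and cost are as claimed, since it combines a bounded number of programs. ∎

### A.4 Lemmas 3 and 4 and Proofs

We now consider only the keys. For a record $r$ of relation $R$, put $\nu_r=\mu_R+\varepsilon$, and write $\nu(H)=\sum_{r\in H}\nu_r$. Call the instances of the query *roots*.

In a list of distinct records, a *repeat* is a position $s$ of a record whose instance is a root or occurs in an earlier record. Its *weight* is $\alpha_s$. A *certificate* is a non-empty list $H$ together with a set of marked repeats of total weight at least $\nu(H)$. Each mark points to one earlier occurrence of its instance, either in the query or in a record.

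A certificate is *tree-like* if, after deleting at most two marks, the first record has no mark and every other record has exactly one, pointing to an earlier record.

**Lemma 3.** *With probability $1-o(1)$, the database has no certificate with at most $n^{\varepsilon/(2k)}$ records, and no tree-like certificate of any size.*

*Proof.* Below, $C$ denotes constants independent of $n$ and $h$. Fix a pattern with $h$ records, which specifies their relations, marks and pointers. The expected number of ways to choose distinct records from these relations is the product of the corresponding $m_R$. Exposing the keys in order, a mark at position $s$ is satisfied with probability $1/N_s\le n^{-\alpha_s}$. Discarding records only reduces the count. So the expected number of realizations of the pattern is at most $(Cn^{-\varepsilon})^h$.

There are at most $|\mathfrak R|^h(kh+1)^{kh}$ patterns. For $h\le n^{\varepsilon/(2k)}$, the expected number of certificates with $h$ records is thus at most $(Cn^{-\varepsilon/2})^h$.

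Up to reordering, a tree-like pattern is a rooted tree with labels from a fixed finite set, together with at most two extra marks. There are at most $4^h$ such unlabelled trees, and so at most $C^hh^4$ such patterns. In both cases, the sum over $h\ge1$ is $o(1)$. ∎

We next define an *elimination process* on a finite set $H$ of records. Every instance $v$ carries a charge $\theta_v$, initially $0$. An instance $v$ of a remaining record $r$ is *private* if it is not a root, it occurs in no other remaining record, and $\theta_v<\alpha_v/2$. Let $U$ be the set of the other instances of $r$, and put

$$\lambda=\nu_r-\sum_{v\text{ private in }r}\theta_v.$$

We may remove $r$ if $U=\emptyset$ or $\lambda>\alpha(U)/2$. In doing so, we add $(\alpha_v-\lambda)^+$ to $\theta_v$ for each $v\in U$. At most one of these amounts is positive. If one is, we say that $r$ *charges* that instance. We remove records in any order for as long as possible. The process *succeeds* if all records are removed and no root is charged.

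**Lemma 4.** *If the process fails, then some of the records of $H$ form a certificate. If $k\le2$, this certificate can be chosen tree-like.*

*Proof.* For each record $r$ that charges an instance, define a list $T(r)$ recursively. It starts with $r$, marked at the position that it charges. It continues with the lists $T(r')$, for all records $r'$ that charged an instance that was private when $r$ was removed. The mark of each such $r'$ points to $r$.

No record is listed twice. This is because a record charges at most one instance, and a private instance of a removed record occurs in no remaining record. If $r$ charges $v$, the amount is

$$c_r=\alpha_v-\nu_r+\sum_{u\text{ private in }r}\theta_u,$$

and each $\theta_u$ is the sum of the amounts charged to $u$. By induction,

$$\text{the marks of }T(r)\text{ have total weight }\nu(T(r))+c_r.\tag{7}$$

If some $r$ charges a root, then $T(r)$ is a tree-like certificate, with its first mark pointing to the query.

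Otherwise, the process stops with a non-empty set $H_0$ of remaining records. Let $P\subseteq H_0$ be non-empty and have the following property:

$(*)$ Every non-root instance of $P$ that occurs in at least two records of $H_0$ occurs in at least two records of $P$.

For example, $P=H_0$ has this property. No record $r\in P$ can be removed, so

$$\nu_r\le\sum_{v\text{ private in }r}\theta_v+\sum_{v\text{ not private in }r}\alpha_v/2.\tag{8}$$

Order $P$, mark all its repeats, and let $w$ be their total weight. Let $L$ be the set of non-root instances of $P$ that occur in only one record of $H_0$. We sum (8) over $P$ and collect the terms by instance.

- An instance $v\in L$ contributes $\min(\theta_v,\alpha_v/2)\le\theta_v$.
- A root that occurs $t$ times contributes $t\alpha_v/2$, and it has $t$ repeats.
- Any other instance occurs $t\ge2$ times, by $(*)$. It contributes $t\alpha_v/2$, and it has $t-1\ge t/2$ repeats.

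Therefore

$$\nu(P)\le w+\sum_{v\in L}\theta_v.\tag{9}$$

Append to $P$ the lists $T(r)$ of all records $r$ that charged an instance of $L$, with their first marks pointing into $P$. These lists consist of removed records, and they are disjoint for the reason given above. By (7) and (9), the result is a certificate.

For $k\le2$, we choose $P$ more carefully. Start with one record of $H_0$. Call an instance *open* if it violates $(*)$. While some instance is open, append another record of $H_0$ that contains it.

Initially, the number of open instances plus the number of repeats is at most two. Each new record has one repeat at the open instance, and closes that instance. Its other position, if it has one, is either an additional repeat or opens at most one new instance, but not both. So $P$ has at most two repeats besides the one that attaches each new record. Appending the lists $T(r)$ adds exactly one mark per record, so the certificate is tree-like. ∎

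### A.5 Proof of Theorem 5.1(b) and (c)

Here costs, $\mathcal A_d$ and $\bar F$ refer to the exponents $\mu+\varepsilon$. Put $G=F-\bar F$, a bounded function of the latents of the roots. Condition on the randomness of the predictor and on all keys, and assume that the conclusion of Lemma 3 holds. The latents are still independent, with their original laws.

Let $H$ be a set of at most $n^{\varepsilon/(2k)}$ records, or any set of records if $k\le2$. We show that for all exponents $j_r\ge1$,

$$\mathbb E\Big[G\prod_{r\in H}Y_r^{j_r}\Big]=0.\tag{10}$$

Conditioning on the latents replaces $Y_r^{j_r}$ with $W_r$, the corresponding function $W_{R,j_r}$ of the latents in the key of $r$. By Lemma 4, the elimination process on $H$ succeeds. Consider any stage of it, with remaining set $H'$ and charges $\theta_v$. We claim that

$$\mathbb E\Big[G\prod_{r\in H'}W_r\prod_vg_v(z_v)\Big]=0\quad\text{whenever each }g_v\text{ has cost }\theta_v.\tag{11}$$

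The proof is by backward induction on the stage. At the last stage, $H'$ is empty and the roots have charge $0$. The product of the root features is then measurable with respect to $\bigotimes_s\mathcal A_s$, so it is orthogonal to $G$. The other factors are independent of the roots. This gives (11).

Now consider the stage just before a record $r$ is removed. The latent of a private instance $v$ of $r$ appears only in $W_r$ and $g_v$. Integrating out these latents replaces those factors with the function $a(z_U)$ of (1). If $U=\emptyset$, then $a$ is a constant. Otherwise, the conditions for privacy and removal are exactly the conditions of Definition 1. So every slice of $a$ at $v\in U$ has cost $(\alpha_v-\lambda)^+$.

The instances of $r$ are distinct, so $z_U$ has the product law. By Claim 1, $a$ is an $L^2$ limit of sums of products of slices $\prod_{v\in U}h_v(z_v)$. All other factors in (11) are bounded, so it is enough to treat one such product. We absorb $h_v$ into $g_v$. The feature $g_vh_v$ has cost $\theta_v+(\alpha_v-\lambda)^+$, which is the new charge of $v$. The private instances play no further part, and we omit them from the product in (11) at all later stages. The expression is now of the form (11) for the next stage, so it vanishes. At the first stage, taking every $g_v=1$ proves (10).

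For (b), equation (10) gives $\mathbb E[G\hat Y]=0$ for every predictor of the stated degree. For (c), it shows that $G$ is orthogonal to every polynomial in the values. There are finitely many values and they are bounded, so polynomials are dense among their square-integrable functions. Hence $\mathbb E[G\hat Y]=0$ for every predictor of finite risk.

In both cases,

$$\mathbb E[G(F-\hat Y)]=\langle G,F\rangle=\|G\|^2,$$

and the Cauchy–Schwarz inequality gives $\mathbb E(F-\hat Y)^2\ge\|G\|^2$. This holds conditionally on an event of probability $1-o(1)$. By (4), the risk is at least

$$\sigma^2+(1-o(1))\,\|G\|^2=\rho(\mu+\varepsilon)-o(1).\qquad∎$$
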